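# A Logarithmic Limit to Bias Reduction for Optimally Smoothed Kernel Estimators, with Application to Kullback-Leibler Tests for Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether bias reduction can make a kernel estimator both optimal for a density and root-$n$ consistent for its distribution function. We construct one Lipschitz density at which this fails, along a subsequence of sample sizes, for every bounded integrable kernel of order at least two and every data-driven bandwidth that is asymptotically optimal in mean integrated squared error (MISE). For flat-top kernels with a monotone, compactly supported Fourier transform, we find the worst-case loss with its exact leading constant. A MISE within a factor $1+\varepsilon$ of the minimum costs a bias of order $n^{-1/2}\log(1/\varepsilon)$, and cross-validation has almost sure error of order $n^{-1/2}\log n$. As an application, we exhibit null densities at which the Kullback-Leibler model selection test built on these estimators rejects with probability tending to one along a subsequence.

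## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations with density $f$, distribution function $F$ and empirical distribution function $F_n$. A kernel estimator of $f$ is usually tuned to have a small mean integrated squared error, for example by the cross-validation of Rudemo and Bowman [1, 2]. It is then tempting to integrate the same estimator whenever a probability is needed.

Ngom, Djibril Moussa and Nkurunziza [3] take this route. They start from the bias reduced estimator of Xie and Wu [4], select its bandwidth by cross-validation, and use it in Kullback-Leibler tests over a fixed partition. Their limit theorems assume, in condition $(J_2)$, that the estimated cell probabilities are asymptotically normal at rate $\sqrt n$. We study whether any amount of bias reduction can deliver this rate at an optimal bandwidth.

For a kernel of finite order and a smooth density there is a known obstacle: the bias at the optimal bandwidth exceeds $n^{-1/2}$. See Hjort and Walker [5], Bickel and Ritov [6] and Mildenberger [7]. This obstacle comes from saturation of the kernel, and flat-top kernels do not saturate (Devroye [8], Politis and Romano [9]). Berg and Politis [10] and Chacón, Monfort and Tenreiro [11] studied such kernels for estimating $F$. Bickel and Ritov [6] constructed rate-minimax density estimators whose integrals are efficient for $F$. Giné and Nickl [12, 13] obtained this property adaptively over Hölder balls, with kernels and with wavelets. These results suggest that a better kernel should remove the difficulty.

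We show that it does not, when the bandwidth is required to be optimal *for the density that generated the data*. This is the kind of optimality that cross-validation aims at (Stone [14]). Our results are the following.

* At one fixed Lipschitz density, no asymptotically MISE-optimal bandwidth gives a root-$n$ consistent estimator of $F$, for any bounded integrable kernel of order at least two. A bounded MISE ratio already excludes asymptotic equivalence to $F_n$ (Theorem 1).
* For flat-top kernels satisfying (H.1) and (H.2) below, we determine the exact worst-case exchange rate between MISE and the bias of cell probabilities (Theorem 2). We also find the exact worst-case almost sure error under cross-validation (Theorem 3).
* For these kernels, and for the Gaussian-based kernel used in [3], the model selection test with a cross-validated or asymptotically optimal bandwidth does not keep its level (Theorem 4).

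To our knowledge, these are the first such lower bounds that do not rely on saturation. The idea is to add to the density a term resembling $-\alpha/(\pi\sqrt n\,x)$ near a cell boundary. Its Fourier transform has constant modulus $\alpha/\sqrt n$ over many octaves. For small $\alpha$, none of these octaves is worth estimating in $L_2$. Yet each one moves the cell probability by a multiple of $n^{-1/2}$, and all move it in the same direction.

Section 2 recalls the estimators, and Section 3 treats the cross-validation criterion. The general lower bound is proved in Section 4 and the exact constants in Section 5. Section 6 deals with model selection, Section 7 gives examples, and Section 8 concludes.

## 2. A review of bias reduced kernel estimators

Write $\tilde g(t)=\int e^{\mathrm itx}g(x)\,dx$ and $\phi=\tilde f$, and let $\phi_n$ be the empirical characteristic function. The letters $c,C$ denote positive constants that may change from line to line.

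A *kernel* is a bounded integrable real function $W$ with $\int W=1$. We put $k=\tilde W$ and $R(W)=\int_0^\infty|k|^2=\pi\|W\|_2^2$. We say that $W$ has *order at least two* if $|1-k(t)|\le Ct^2$. The estimators are
$$\hat f_W(x)=\frac1n\sum_{j=1}^nW(x-X_j),\qquad \hat F_W=W*F_n .$$
Using the bandwidth $h$ means replacing $W$ by $W_h=h^{-1}W(\cdot/h)$. We also write $W^T=W_{1/T}$.

The estimator of [3, 4] has $W=K-\frac{\mu_2}2K''$, where $K$ is a centered density with variance $\mu_2$. Here $k=(1+\mu_2t^2/2)\tilde K$, so $W$ is a kernel of order at least two whenever it is bounded and integrable.

By Plancherel's theorem, $M_n(W)=\mathbb E\|\hat f_W-f\|_2^2$ satisfies
$$\pi M_n(W)=\int_0^\infty|1-k|^2|\phi|^2+\frac1n\int_0^\infty|k|^2(1-|\phi|^2).\tag{1}$$
The *relative excess* of $W$ in a family $\mathcal K$ of kernels is
$$e_n(W)=\frac{M_n(W)}{\inf_{W'\in\mathcal K}M_n(W')}-1 .$$
A data-dependent choice $\hat W\in\mathcal K$ is *asymptotically optimal* if $e_n(\hat W)\to0$ in probability. Outside Section 4, $\mathcal K=\{W_h:h>0\}$ for a single kernel $W$.

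The following conditions are not needed for Theorem 1.

**(H.1)** $W$ is even and continuous, and $k$ is nonnegative, nonincreasing and integrable on $[0,\infty)$.

**(H.2)** (Flat top.) $k=1$ on $[0,1]$ and $k=0$ on $[\tau,\infty)$, for some $\tau>1$.

**(H.3)** (Finite order.) $(1-k(t))/t^r\to c_r\in(0,\infty)$ as $t\downarrow0$, for some $r\ge2$.

Under (H.1) we put $R=R(W)$, $R_1=\int_0^\infty k$ and
$$\kappa^2=\frac{R}{2R_1-R}=\frac{\|W\|_2^2}{2W(0)-\|W\|_2^2}.$$
The same ratio appears in Silverman's threshold for the number of ties at which cross-validation breaks down [15].

Let $\mathcal H_0$ be the set of bounded densities. For $s>0$, let $\mathcal H_s$ be the set of bounded densities with $\lceil s\rceil-1$ bounded derivatives, the last being Hölder continuous with exponent $s+1-\lceil s\rceil$. Thus $\mathcal H_1$ consists of the Lipschitz densities.

Fix points $x_1<\dots<x_m$, which divide the line into $m+1$ cells, and a nonzero vector $d\in\mathbb R^m$. Set
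$$\Lambda(G)=\sum_ld_lG(x_l),\qquad J^2=\sum_ld_l^2,\qquad D(t)=\sum_ld_le^{\mathrm itx_l}.$$
Suppose that $g$ is real and integrable, that $\tilde g(t)/t$ is integrable, and that $G(x)=\int_{-\infty}^xg$. Then
$$\Lambda(G)=\frac1\pi\operatorname{Re}\int_0^\infty \mathrm i\,\tilde g(t)\,\overline{D(t)}\,\frac{dt}t .\tag{2}$$
Indeed, the inverse Fourier transform of $\mathrm i\tilde g(t)/t$ has derivative $g$ and vanishes at infinity. Expanding $|D|^2$ gives, uniformly in $1\le u\le v$,
$$\int_u^v|D|^2dt=J^2(v-u)+O(1),\qquad \int_u^v|D|^2\frac{dt}t=J^2\log\frac vu+O(1).\tag{3}$$

## 3. Cross-validation bandwidth selection in the frequency domain

Define
$$P_n=n|\phi_n|^2,\qquad \bar P_n=\mathbb EP_n=1+(n-1)|\phi|^2,\qquad L_n=\log^2n .$$
The criterion of [3] is
$$MCV(h)=\int\hat f_{W_h}^2-\frac2{n(n-1)}\sum_{i\ne j}W_h(X_i-X_j).$$
We use its Fourier form, as do Silverman [15] and Chiu [16]. Assume (H.1). The function $w_n=2k-(1-1/n)k^2$ is nonnegative and nonincreasing on $[0,\infty)$, and
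$$w_n(0)-w_n=(1-k)^2+\frac{1-k^2}n,\qquad \int_0^\infty w_n=2R_1-R+\frac Rn .\tag{4}$$
For a bounded function $P\ge0$, put
$$Q_P(T)=2R_1T-\int_0^\infty w_n(t/T)P(t)\,dt .$$
Fourier inversion gives
$$\pi(n-1)MCV(1/T)=Q_{P_n}(T),\qquad \pi(n-1)\{M_n(W^T)-\|f\|_2^2\}=Q_{\bar P_n}(T).\tag{5}$$

As $T\to0$, the ratio $Q_{P_n}(T)/T$ tends to $-(n-1)(2R_1-R)$. As $T\to\infty$, it tends to $(1-1/n)R$, provided there are no ties. Hence, for $n\ge2$, a minimizer exists almost surely. We denote any measurable minimizer by $\hat T$ and write $\hat F_{CV}=W^{\hat T}*F_n$.

The next lemma does not involve the kernel.

**Lemma 1.** *Let $f$ be bounded and let $1<q\le2$. With probability one, for all large $n$ and all $v\ge u\ge L_n$,*
$$\int_{L_n}^uP_n\le q\int_{L_n/2}^{qu}\bar P_n,\qquad \int_u^v\bar P_n\frac{dt}t\le q^2\int_{u/2}^{2v}P_n\frac{dt}t .$$

**Proof.** Let $I=[q^j,q^{j+1}]$, $a=\int_I|\phi|^2$ and $g(x)=\int_I\cos(tx)\,dt$. Then $\int_IP_n=|I|+(n-1)U_n$, where $U_n$ is the U-statistic with kernel $g(x-y)$ and mean $a$.

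Plancherel's theorem gives $\|g\|_2^2=\pi|I|$ and $\|g*f\|_2^2=\pi a$. By Hoeffding's variance formula,
$$\operatorname{Var}U_N\le\pi\|f\|_\infty\Big(\frac{4a}N+\frac{2|I|}{N(N-1)}\Big)\le C\,\frac{|I|+Na}{N^2}.$$
U-statistics form a reverse martingale [17, Chapter 5]. Doob's inequality therefore gives, for $\eta>0$,
$$\mathbb P\Big(\sup_{n\ge N}|U_n-a|>\eta\,\frac{|I|+Na}N\Big)\le\frac C{\eta^2|I|}.$$
Outside this event, $|\int_I(P_n-\bar P_n)|\le4\eta\int_I\bar P_n$ for $N\le n\le2N$.

Summed over the intervals $I$ that meet $[L_N,\infty)$, these probabilities are $O(1/L_N)$. This is summable over $N=2,4,8,\dots$. Take $\eta$ small. By the Borel-Cantelli lemma, almost surely for large $n$, the ratio $\int_IP_n/\int_I\bar P_n$ lies in $[1/q,q]$ for every $I$ that meets $[L_n,\infty)$. Covering the ranges of integration by these intervals proves both inequalities. ∎

## 4. A lower bound for general kernels and bandwidth selectors

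Call a family $\mathcal K$ of kernels *regular* if it is closed under changes of bandwidth, contains a kernel of order at least two, and satisfies
$$\Gamma:=\sup_{W\in\mathcal K}\|W\|_\infty/\|W\|_2^2<\infty .$$
This ratio does not depend on the bandwidth. So $\{W_h:h>0\}$ is regular for every kernel $W$ of order at least two.

**Theorem 1.** *There is a Lipschitz density $f$ such that the following holds for every regular family $\mathcal K$.*

*(i) There are constants $c,C$ and an infinite set $\mathcal N$ of integers such that, almost surely, for all large $n\in\mathcal N$ and all $W\in\mathcal K$,*
$$\sqrt n\,\|\hat F_W-F\|_\infty\ge c\min\Big\{\log\frac1{e_n(W)},\ \log n\Big\}-C .$$
*In particular, $\sqrt n\|\hat F_{\hat W}-F\|_\infty\to\infty$ in probability along $\mathcal N$ for every asymptotically optimal $\hat W$.*

*(ii) Suppose also that $\sup_{W\in\mathcal K}\|W\|_1<\infty$. For each $0<\lambda<\infty$ there are $c>0$ and an infinite set $\mathcal N$ such that, with probability tending to one along $\mathcal N$,*
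$$\sqrt n\,\|\hat F_W-F_n\|_\infty\ge c\quad\text{for all }W\in\mathcal K\text{ with }e_n(W)\le\lambda .$$

The density comes from the following lemma, which is used again in Section 5. Adding perturbations along a sparse sequence of sample sizes is a standard device. What matters here is their spectrum.

Fix a smooth even function $\sigma$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Let $V$ be the Schwartz function with $\tilde V=\sigma$. Given $s\ge0$, let $A_n$ be the power of two in $[L_n,2L_n)$, and let $B_n$ be the largest power of two not exceeding $(\sqrt n/\log n)^{1/(1+s)}$. Put
$$\chi_n(t)=\sigma(t/B_n)-\sigma(t/A_n).$$
For large $n$ and $t\ge0$, this function lies in $[0,1]$, equals $1$ on $[2A_n,B_n]$ and vanishes outside $[A_n,2B_n]$.

**Lemma 2.** *Let $s\ge0$, let $p$ be a vector of positive cell probabilities, and let $0<\alpha_i\le1$ for $i\ge1$. There are a density $f\in\mathcal H_s$ with cell probabilities $p$, a number $\Omega>0$ and integers $n_1<n_2<\cdots$ such that*
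$$\phi(t)=-\mathrm i\,\frac{D(t)}J\sum_i\frac{\alpha_i}{\sqrt{n_i}}\chi_{n_i}(t),\qquad t\ge\Omega.\tag{6}$$
*Moreover, for $n=n_i$ we have on $[0,\infty)$*
$$n|\phi|^2=\alpha_i^2\chi_n^2\frac{|D|^2}{J^2}+\rho_n,\qquad \rho_n\ge0,\qquad \int_{L_n/2}^\infty\rho_n\le1,\tag{7}$$
*and, for large $i$,*
$$\int_{L_n/2}^u\bar P_n\le(1+\alpha_i^2)u,\qquad u\ge L_n/2.\tag{8}$$

**Proof.** The density
$$v(x)=\frac{1-\cos x}{2\pi x^2}+\frac{1+\cos x}{2\pi(x-\pi)^2}$$
has Fourier transform supported in $[-1,1]$, and $v(x)\ge c/(1+x^2)$. Choose a point $y_l$ inside each cell and put $v_l(x)=\Omega v(\Omega(x-y_l))$. The matrix of cell probabilities of the $v_l$ tends to the identity as $\Omega\to\infty$. Fix $\Omega$ so large that this matrix is invertible and some mixture $f_0$ of the $v_l$, with positive weights, has cell probabilities $p$.

Let $\zeta$ be the real Schwartz function with $\tilde\zeta(t)=-\mathrm i\operatorname{sgn}(t)\{\sigma(t)-\sigma(2t)\}$. Define
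$$g_n(x)=\frac1{J\sqrt n}\sum_{l=1}^md_l\sum_{A_n<2^j\le B_n}2^j\zeta(2^j(x-x_l)).$$
Then $\int g_n=0$, and $\tilde g_n=-\mathrm iD\chi_n/(J\sqrt n)$ on $(0,\infty)$. Summing a geometric series shows that both $\sup_x(1+x^2)|g_n(x)|$ and the Hölder norm of order $s$ of $g_n$ are at most
$$CB_n^{1+s}/\sqrt n\le C/\log n .$$

Given $\delta>0$, choose the $n_i$ so large and so sparse that $\sum_i1/\log n_i\le\delta$, $\Omega\le L_{n_1}/2$, and
$$2A_{n_i}<B_{n_i},\qquad 2B_{n_i}\le L_{n_{i+1}}/2,\qquad n_i\sum_{j>i}\frac{2mB_{n_j}}{n_j}\le1 .$$
Put $g=\sum_i\alpha_ig_{n_i}$. Then $|g(x)|\le C\delta/(1+x^2)$.

Changing the weights of $f_0$ by $O(\delta)$ gives a mixture $f_1$ such that $f=f_1+g$ has cell integrals $p$. For small $\delta$, this $f$ is positive and belongs to $\mathcal H_s$, and (6) holds. The terms of (6) have disjoint supports, which lie above $\Omega$, and $|D|^2\le mJ^2$. This gives (7). Finally, (3) and (7) bound the left side of (8) by $(1+\alpha_i^2)(u-L_n/2)+C$. ∎

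**Proof of Theorem 1.** Apply Lemma 2 with $s=1$, $m=1$, $x_1=0$ and $d_1=1$, so that $D\equiv1$. Let $(\alpha_i)$ take each of the values $1,\frac12,\frac13,\dots$ infinitely often. This defines $f$ independently of $\mathcal K$.

Given $\mathcal K$, choose one of these values $\alpha$ with $16\alpha^2\Gamma\|V\|_1^2\le1$. Put $\mathcal N=\{n_i:\alpha_i=\alpha\}$. Below, $n\in\mathcal N$ is large.

*Step 1: a nearly optimal kernel has small $R(W)$.* Put $E_n=\alpha^2\int_0^\infty\chi_n^2\le2\alpha^2B_n$. The function $\chi_n^2$ is the Fourier transform of an even function with $L_1$ norm at most $4\|V\|_1^2$. Hence, for every $W\in\mathcal K$,
$$2\alpha^2\Big|\operatorname{Re}\int_0^\infty k\chi_n^2\Big|\le8\pi\alpha^2\|V\|_1^2\|W\|_\infty\le\frac{R(W)}2 .\tag{9}$$
Rewrite (1) as
$$\pi nM_n(W)=R(W)+\int_0^\infty\Big(|1-k|^2-\frac{|k|^2}n\Big)\,n|\phi|^2 .$$
The bracket is at least $1-2\operatorname{Re}k$, and it is also at least $-2/n$. Use the first bound on the term $\alpha^2\chi_n^2$ of (7), and the second on $\rho_n\le n|\phi|^2$. With (9), this yields
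$$\pi nM_n(W)\ge E_n+R(W)/2-C .$$

Now take a kernel of order at least two in $\mathcal K$, with bandwidth $1/T$, where $T=n^{1/5}L_n$. By (1), (7) and (9), its value of $\pi nM_n$ is at most
$$E_n+CT+CnL_n^5T^{-4}+C\le E_n+Cn^{1/5}L_n .$$
Since $B_n\asymp n^{1/4}(\log n)^{-1/2}$, comparing the last two displays gives
$$R(W)\le B_n\big\{4\alpha^2e_n(W)+(1+e_n(W))\,n^{-1/21}\big\},\qquad W\in\mathcal K .\tag{10}$$

*Step 2: proof of (i).* Put $\Pi_SG=G-V^S*G$. Then $\|\Pi_SG\|_\infty\le(1+\|V\|_1)\|G\|_\infty$. Let $S\ge A_n$. By (6), $\mathrm i\phi\ge0$ on $[S,\infty)$, so (2) gives
$$\sqrt n\,\Pi_SF(0)\ge\frac\alpha\pi\log\frac{B_n}{2S}.\tag{11}$$

By Lemma 1 and (8), almost surely for large $n$ we have $\int_{L_n}^uP_n\le8u$ for all $u\ge L_n$. Summing over dyadic intervals gives $\int_S^\infty P_nt^{-2}dt\le32/S$. By (2) and the Cauchy-Schwarz inequality,
$$\sqrt n\,|\Pi_S\hat F_W(0)|\le\frac1\pi\int_S^\infty|k|\sqrt{P_n}\,\frac{dt}t\le C\sqrt{R(W)/S}.$$
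Take $S=\max\{R(W),A_n\}$. Then
$$\sqrt n\|\hat F_W-F\|_\infty\ge c\log(B_n/S)-C .$$
If $e_n(W)\le1$, then (10) gives $S\le CB_n\max\{e_n(W),n^{-1/21}\}$, and (i) follows. If $e_n(W)>1$, the claim is trivial.

*Step 3: proof of (ii).* Choose $\alpha$ so that also $8\alpha\sqrt\lambda\le\log2$. Take $S=B_n/4$ and $Z=\Pi_S(F_n-F)$, so that
$$Z(x)=\int V(y)\{(F_n-F)(x)-(F_n-F)(x-y/S)\}\,dy .$$
Asymptotic equicontinuity of the empirical process gives $\sqrt n\|Z\|_\infty\to0$ in probability. We have
$$\Pi_S(\hat F_W-F_n)=(W*Z-Z)+W*\Pi_SF-\Pi_SF .$$
The first term is $o_P(n^{-1/2})$ uniformly over $\mathcal K$. By (11), $\sqrt n\,\Pi_SF(0)\ge\alpha\log2/\pi$. If $e_n(W)\le\lambda$, then (2), (7) and (10) give
$$\sqrt n\,|W*\Pi_SF(0)|\le\frac1\pi\Big\{R(W)\Big(\frac{\alpha^2}S+\frac1{S^2}\Big)\Big\}^{1/2}\le\frac{4\alpha^2\sqrt\lambda}\pi+o(1)\le\frac{\alpha\log2}{2\pi}+o(1).$$
This proves (ii). ∎

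**Remark 1.** There is no conflict with [6, 12, 13]. Their benchmark is the worst-case rate over a smoothness class, while ours is the best kernel estimator at $f$ itself. Part (ii) shows that, for kernel estimators, the first benchmark cannot be replaced by the second, even up to a constant factor.

## 5. Exact rates for flat-top kernels

We now show that both logarithms in Theorem 1(i) have the right order, and we find their constants. Write
$$\beta_n(h)=\sqrt n\,|\Lambda(W_h*F-F)|$$
for the normalized bias of $\Lambda(\hat F_{W_h})$.

**Theorem 2.** *Assume (H.1) and (H.2).*

*(i) There is a constant $C$, depending only on $W$ and $\Lambda$, such that for every bounded density and every $\varepsilon\in(0,1)$,*
$$\limsup_{n\to\infty}\ \inf_{h:\,e_n(W_h)\le\varepsilon}\beta_n(h)\le\frac{\kappa J}\pi\log\frac1\varepsilon+C .$$

*(ii) Let $s\ge0$ and $0<\alpha<\kappa$, and let $p$ be a vector of positive cell probabilities. There are $f\in\mathcal H_s$ with cell probabilities $p$, a sequence $n_i\to\infty$ and a constant $C$ such that, for every $\varepsilon\in(0,1)$,*
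$$\liminf_{i\to\infty}\ \inf_{h:\,e_{n_i}(W_h)\le\varepsilon}\beta_{n_i}(h)\ge\frac{\alpha J}\pi\log\frac1\varepsilon-C .$$

**Theorem 3.** *Assume (H.1) and (H.2), and let $s\ge0$.*

*(i) For every $f\in\mathcal H_s$, almost surely,*
$$\limsup_{n\to\infty}\frac{\sqrt n}{\log n}|\Lambda(\hat F_{CV}-F)|\le\frac{\kappa J}{2\pi(1+s)},\qquad \limsup_{n\to\infty}\frac{\sqrt n}{\log n}\|\hat F_{CV}-F\|_\infty\le\frac{\kappa}{2\pi(1+s)} .$$

*(ii) For the density and the sequence of Theorem 2(ii), almost surely,*
$$\liminf_{i\to\infty}\frac{\sqrt{n_i}}{\log n_i}|\Lambda(\hat F_{CV}-F)|\ge\frac{\alpha J}{2\pi(1+s)} .$$
*Hence neither constant in (i) can be lowered.*

Two deterministic lemmas explain the constant $\kappa$. The first says that the criteria in (5) discard a spectrum whose average level is below $1+\kappa^2$. The second says that they do not discard a higher level over many octaves.

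**Lemma 3.** *Assume (H.1), and let $0<\lambda<1+\kappa^2$. Put $T_n=L_n$ under (H.2), and $T_n=L_nn^{1/(2r+1)}$ under (H.3). There are constants $c,C$ such that the following holds for large $n$. If $0\le P\le n$ and $\int_{L_n}^uP\le\lambda u$ for all $u\ge L_n$, then*
$$Q_P(T)-Q_P(T_n)\ge cT-CT_n\qquad\text{for all }T>0 .$$

**Proof.** Put $Z=w_n(0)\int_0^{L_n}P$. Being nonincreasing, $w_n$ is a positive mixture of indicators of intervals $[0,u]$. Hence
$$\int_{L_n}^\infty w_n(t/T)P(t)\,dt\le\lambda T\int_0^\infty w_n .$$
Since $2R_1=(1+\kappa^2)(2R_1-R)$, it follows from (4) that $Q_P(T)+Z\ge cT$ for large $n$. On the other hand,
$$Q_P(T_n)+Z\le2R_1T_n+nL_n\{w_n(0)-w_n(L_n/T_n)\}.$$
The last term vanishes under (H.2). Under (H.3), by (4), it is at most $CL_nn^{1/(2r+1)}+L_n$. ∎

**Lemma 4.** *Assume (H.1) and (H.2). Let $P\ge0$ be bounded, and suppose that $Q_P(T_*)\le Q_P(T)$ for all $T\ge T_*$. Then*
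$$\int_0^u\{1-k(t/T_*)\}^2P(t)\,dt\le2R_1u,\qquad u>0,\tag{12}$$
$$\int_u^vP(t)\frac{dt}t\le(1+\kappa^2)\Big(1+\log\frac{\tau v}u\Big),\qquad \tau T_*\le u\le v.\tag{13}$$

**Proof.** For $T\ge T_*$, the hypothesis gives
$$\int_0^\infty\{w_n(t/T)-w_n(t/T_*)\}P(t)\,dt\le2R_1T .\tag{14}$$
The bracket is nonnegative. For $t\le T$ it is at least $\{1-k(t/T_*)\}^2$, by (4). This proves (12) for $u\ge T_*$. For $u<T_*$ the left side of (12) is zero.

Next put $H(T)=\int_u^vw_n(t/T)P(t)\,dt$. Then $H(T)=0$ for $T\le u/\tau$, and $H(T)=H(v)$ for $T\ge v$. Since $w_n(t/T_*)=0$ for $t\ge u$, inequality (14) gives $H(T)\le2R_1T$ for $T\ge u/\tau$. By Fubini's theorem,
$$\Big(\int_0^\infty w_n\Big)\int_u^vP(t)\frac{dt}t=\int_0^\infty H(T)\frac{dT}{T^2}\le2R_1\Big(1+\log\frac{\tau v}u\Big).$$
Now (4) gives (13). ∎

In the next two proofs, $\Omega_f=\sup\{t:\phi(t)\ne0\}\in(0,\infty]$.

**Proof of Theorem 2.** (i) The function $T\mapsto M_n(W^T)$ is positive and continuous. It tends to $\|f\|_2^2$ at zero and to infinity at infinity. Let $M_n^*>0$ be its infimum, and let $T_*$ be the largest $T$ with $e_n(W^T)\le\varepsilon$. Then $e_n(W^{T_*})=\varepsilon$, and Lemma 4 applies with $P=\bar P_n$.

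For $T\le T_*$, monotonicity of $w_n$ gives $Q_{\bar P_n}(T_*)-Q_{\bar P_n}(T)\le2R_1T_*$. Therefore $\pi(n-1)\varepsilon M_n^*\le2R_1T_*$, and by (1),
$$\int_{\tau T_*}^\infty|\phi|^2\le2\pi M_n^*\le\frac{4R_1T_*}{(n-1)\varepsilon}.\tag{15}$$
Put $S=2\tau T_*$. Since $M_n^*\to0$, the first inequality in (15) shows that $\liminf\tau T_*\ge\Omega_f$. So, for large $n$, either $S\ge1$ or $\phi=0$ on $[S,\infty)$.

By (2),
$$\beta_n(1/T_*)\le\frac{\sqrt n}\pi\int_{T_*}^\infty\{1-k(t/T_*)\}\,|\phi|\,|D|\,\frac{dt}t .$$
We apply the Cauchy-Schwarz inequality on three ranges. The range $[T_*,S]$ contributes at most $C$, by (12). The range $[S/\varepsilon,\infty)$ contributes at most $C$, by (15). On the remaining range, subtracting $\int dt/t$ from (13) gives
$$(n-1)\int_S^{S/\varepsilon}|\phi|^2\frac{dt}t\le\kappa^2\log\frac1\varepsilon+C .$$
If $\phi$ vanishes on this range, there is no contribution. Otherwise $S\ge1$, and by (3) the contribution is at most $\sqrt{n/(n-1)}\,\{\pi^{-1}\kappa J\log(1/\varepsilon)+C\}$. This proves (i).

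(ii) Note that $\kappa\le1$. Take $f$ from Lemma 2 with $\alpha_i=\alpha$ for all $i$, and let $n=n_i$ be large.

Let $T\ge\Omega$, and apply (2) to $F-W^T*F$. By (6), the integrand is nonnegative. Keep only the range $\max\{\tau T,2A_n\}\le t\le B_n$. Then (3) gives
$$\beta_n(1/T)\ge\frac{\alpha J}\pi\log\frac{B_n}{\max\{\tau T,2A_n\}}-C,\qquad T\ge\Omega .\tag{16}$$

Suppose that $e_n(W^T)\le\varepsilon$. By (1) and (7), $nM_n(W^{L_n})\le CB_n$. Hence
$$n\{M_n(W^T)-M_n(W^{L_n})\}\le C\varepsilon B_n .$$
By (5), (8) and Lemma 3, it follows that $T\le C(L_n+\varepsilon B_n)$.

We also have $\int_{\tau T}^\infty|\phi|^2\le\pi M_n(W^T)\le CB_n/n\to0$. Since $\Omega_f=\infty$, this forces $T\ge\Omega$ for large $n$. The result now follows from (16), because $L_n/B_n\to0$. ∎

**Proof of Theorem 3.** Lemma 4 applies with $P=P_n$ and $T_*=\hat T$. If $\tau\hat T\le u<v$, then (12) gives $\int_u^v|\phi_n|^2\le2R_1v/n$. Almost surely, $\phi_n\to\phi$ uniformly on compact sets. Therefore
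$$\liminf_{n\to\infty}\tau\hat T\ge\Omega_f>0\qquad\text{a.s.}\tag{17}$$
We also use the Smirnov-Chung law of the iterated logarithm [17, Chapter 2], which gives
$$\sup_{T>0}\|W^T*(F_n-F)\|_\infty\le\|W\|_1\|F_n-F\|_\infty=O\big(\sqrt{n^{-1}\log\log n}\big)\qquad\text{a.s.}\tag{18}$$

(i) Put $S=2\tau\max\{\hat T,L_n\}$ and $B=\max\{S,n^{1/(2+2s)}\}$. Decompose
$$\hat F_{CV}-F=(W^{\hat T}-W^S)*F_n+W^S*(F_n-F)+(W^B*F-F)+(W^S-W^B)*F .$$

The multiplier $k(t/\hat T)-k(t/S)$ of the first term vanishes outside $[\hat T,\tau S]$, and its modulus is at most $1-k(t/\hat T)$. By (2), (12) and the Cauchy-Schwarz inequality, each dyadic interval contributes at most $Cn^{-1/2}$ to the supremum norm. By (17), there are $O(\log\log n)$ such intervals.

The second term is bounded in (18).

For the third term, put $G=F-V^{B/2}*F$. All moments of $V$ of positive order vanish, so Taylor's formula gives $\|G\|_\infty\le CB^{-1-s}$. Since $W^B*V^{B/2}=V^{B/2}$, the third term equals $W^B*G-G$. It is therefore $O(n^{-1/2})$.

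The fourth term vanishes if $B=S$. Otherwise its multiplier has modulus at most one and vanishes outside $[S,\tau B]$, and
$$\ell:=\log\frac{\tau B}S\le\frac{\log n}{2+2s}.$$
Fix $q\in(1,2]$. Since $S/2\ge\tau\hat T$, Lemma 1 and (13) give, almost surely for large $n$,
$$(n-1)\int_S^{\tau B}|\phi|^2\frac{dt}t=\int_S^{\tau B}\bar P_n\frac{dt}t-\ell\le\{q^2(1+\kappa^2)-1\}\ell+C .$$
By (2), (3) and the Cauchy-Schwarz inequality,
$$\sqrt{n-1}\,\big|\Lambda((W^S-W^B)*F)\big|\le\frac J\pi\sqrt{q^2(1+\kappa^2)-1}\;\frac{\log n}{2+2s}+C .$$
Let $q\downarrow1$ along a sequence. This proves the first bound. For the second, take $D(t)=e^{\mathrm itx}$. Then $|D|=1$, so all the estimates are uniform in $x$.

(ii) Choose $q\in(1,2]$ with $\lambda=q^2(1+\alpha^2)<1+\kappa^2$. By Lemma 1 and (8), almost surely for large $n=n_i$, the function $P_n$ satisfies the hypothesis of Lemma 3. Thus $\hat T\le CL_n$. By (17), $\hat T\ge\Omega$ eventually.

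Now apply (16) at $T=\hat T$ and use (18). The conclusion follows from $\log(B_n/L_n)\sim\log n/(2+2s)$. The case $m=1$ shows that the constant for the supremum norm is also sharp. ∎

## 6. Application to tests for model selection

Let $\hat F=W_{\hat h}*F_n$, and let $\hat p_l$ be the mass that $\hat F$ gives to the $l$-th cell. This is how we read the vector $\hat F^b_{n,h}$ of [3] when the data have a density.

Let $\hat p^{(1)}$ and $\hat p^{(2)}$ be the cell probabilities fitted under two competing models. In the difference of the two estimated divergences, the terms $\hat p_l\log\hat p_l$ cancel. The statistic of [3], which is of the type introduced by Vuong [18], becomes
$$KL_n=\frac{\sqrt n}{\hat\xi}\sum_{l=1}^{m+1}\hat p_l\log\frac{\hat p^{(2)}_l}{\hat p^{(1)}_l},$$
where $\hat\xi>0$ is a scale estimate. The test rejects when $|KL_n|$ exceeds a normal quantile. We fix a nondegenerate null hypothesis.

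**(H.4)** The vector $p$ is positive. The fitted vectors are functions of the cell counts. Under $p$, they satisfy $\hat p^{(j)}=p^{(j)}+O_P(n^{-1/2})$, where $p^{(1)}\ne p^{(2)}$ are positive probability vectors and $\mathcal D_{KL}(p,p^{(1)})=\mathcal D_{KL}(p,p^{(2)})$.

**Theorem 4.** *Assume (H.1), (H.4), and either (H.2) or (H.3). For each $s\ge0$ there are a density $f\in\mathcal H_s$ with cell probabilities $p$ and a sequence $n_i\to\infty$ with the following property. If $\hat h$ is the cross-validated bandwidth or any asymptotically optimal bandwidth, and if $\hat\xi=O_P(1)$, then*
$$\mathbb P(|KL_{n_i}|>z)\to1\qquad\text{for every }z>0 .$$
*Under (H.3) this holds along the full sequence.*

The finite order case rests on the saturation effect of [5, 6]. We prove the version we need, and claim no novelty for the phenomenon.

**Proposition 1.** *Assume (H.1) and (H.3), and let $p$ be positive. There is a density with cell probabilities $p$ and compactly supported $\phi$ such that, for either kind of bandwidth in Theorem 4, with probability tending to one,*
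$$\sqrt n\,|\Lambda(\hat F-F)|\ge c\,n^{1/(4r+2)}(\log n)^{-2r}.$$

**Proof.** Define
$$\Delta(g)=\frac1\pi\operatorname{Re}\int_0^\infty\mathrm i\,t^{r-1}\tilde g(t)\overline{D(t)}\,dt .$$
Consider the real Schwartz functions $g$ with $\tilde g$ supported in $1\le|t|\le2$. Among them is one with zero cell integrals and $\Delta(g)\ne0$. Otherwise $\Delta$ would be a linear combination of the cell integrals. By (2), we would then have $t^rD(t)=\sum_l\gamma_le^{\mathrm itx_l}$ on $(1,2)$, and hence on $(0,\infty)$ by analyticity. This contradicts (3).

Start from the mixture $f_0$ in the proof of Lemma 2, and add a small multiple of this $g$ if necessary. We obtain a density $f$ with cell probabilities $p$, compactly supported $\phi$ and $\Delta(f)\ne0$. By (2) and (H.3),
$$T^r\Lambda(F-W^T*F)\to c_r\Delta(f)\qquad(T\to\infty).$$
The stochastic error is at most $C\|F_n-F\|_\infty=O_P(n^{-1/2})$. It therefore suffices to show that $T=1/\hat h$ tends to infinity in probability, and that $T\le CL_nn^{1/(2r+1)}$ with probability tending to one. We use the function
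$$b(T)=\int_0^\infty\{1-k(t/T)\}^2|\phi|^2dt,$$
which is positive, nonincreasing and $O(T^{-2r})$.

Consider first an asymptotically optimal bandwidth. Formula (1) gives $\pi M_n(W^T)=b(T)+RT/n+O(1/n)$, uniformly in $T$. The infimum is $O(n^{-2r/(2r+1)})$, and both claims follow.

For cross-validation, $\bar P_n=1$ on $[L_n/2,\infty)$ for large $n$. Lemmas 1 and 3 then give the upper bound on $\hat T$. Next fix $T_1$, and choose $T_2>T_1$ with $b(T_2)<b(T_1)$. If $\hat T\le T_1$, then
$$\int_0^\infty\{w_n(t/T_2)-w_n(t/T_1)\}|\phi_n|^2dt\le\frac{2R_1T_2}n .$$
The left side tends almost surely to $b(T_1)-b(T_2)>0$. Hence $\hat T\to\infty$ almost surely. ∎

**Proof of Theorem 4.** Put $\psi_l=\log(p^{(2)}_l/p^{(1)}_l)$ and $d_l=\psi_l-\psi_{l+1}$. Then $d\ne0$, because two distinct probability vectors cannot be proportional.

By (H.4), $\sum_lp_l\psi_l=0$. Also $\sum_l|\hat p_l|\le\|W\|_1$. Summation by parts gives
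$$\hat\xi\,KL_n=\sqrt n\,\Lambda(\hat F-F)+O_P(1).$$
Under (H.3), apply Proposition 1. Under (H.2), apply Theorem 3(ii) for cross-validation. For an asymptotically optimal bandwidth, Theorem 2(ii) gives $\beta_{n_i}(\hat h)\to\infty$ in probability, and $\sqrt n|\Lambda(\hat F-F)|=\beta_n(\hat h)+O_P(1)$. ∎

**Remark 2.** Theorem 4 does not contradict the limit theorems for the tests in [3], since they assume $(J_2)$. It shows that $(J_2)$ does not follow from any fixed degree of smoothness when the bandwidth is chosen in these ways. The bias disappears if the $\hat p_l$ are replaced by the empirical cell frequencies.

## 7. Examples

### 7.1. Gaussian-based bias reduction

The kernel used in the simulations of [3] has $k(t)=(1+t^2/2)e^{-t^2/2}$. Here $k'(t)=-t^3e^{-t^2/2}/2$ and $1-k(t)\sim t^4/8$, so (H.1) and (H.3) hold with $r=4$. At the null density of Proposition 1, $|KL_n|$ grows at least like $n^{1/18}$, up to logarithms.

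The bias reduction can be continued to every order. This gives the kernels of Wand and Schucany [19], with
$$k_\nu(t)=e^{-t^2/2}\sum_{j<\nu}\frac{(t^2/2)^j}{j!}=\mathbb P(Y_\nu>|t|),$$
where $Y_\nu$ has the chi distribution with $2\nu$ degrees of freedom. Let $Y_\nu'$ be an independent copy. Then
$$\frac{\|W\|_\infty}{\|W\|_2^2}=\frac{\mathbb EY_\nu}{\mathbb E\min(Y_\nu,Y_\nu')}\to1\qquad(\nu\to\infty).$$
The family of all orders and all bandwidths is therefore regular. Theorem 1(i) applies even when the order and the bandwidth are both chosen from the data.

### 7.2. Trapezoidal kernels

If $k$ is linear on $[1,\tau]$, then $\kappa^2=(\tau+2)/(2\tau+1)$. The case $\tau=2$ is $W(x)=(\cos x-\cos2x)/(\pi x^2)$. For this kernel, Theorem 3 shows that
$$\limsup_{n\to\infty}\frac{\sqrt n}{\log n}\|\hat F_{CV}-F\|_\infty\le\frac1{2\pi\sqrt5}\qquad\text{a.s.}$$
for every Lipschitz density, and that no smaller constant works for all of them.

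## 8. Conclusion

We have measured how far bias reduction can improve the cell probabilities of an optimally smoothed kernel estimator. With the fourth order kernel of [3], the cross-validated error can exceed $n^{-1/2}$ by a power of $n$. A flat-top kernel satisfying (H.1) and (H.2) reduces the worst-case loss to a multiple of $\log n$, with an explicit constant. No bounded integrable kernel of order at least two makes the distribution function root-$n$ consistent at every Lipschitz density while its bandwidth remains asymptotically MISE-optimal.

The lower bounds of Theorems 1 to 3 are asymptotic and hold along subsequences. They concern univariate convolution estimators, and do not cover estimators whose smoothing varies with location.
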